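# Tight Bounds on Howard Policy Iteration for Deterministic MDPs When the Visited Cycles Are Short

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howard's policy iteration solves deterministic Markov decision processes (DMDPs) with mean-payoff objectives by passing through better and better cycles. Asadi, Chatterjee and de Raaij showed that it can take $\widetilde\Omega(I)$ iterations on inputs of size $I$, with an example in which every cycle of every visited policy is a self-loop. Zhong and Ye have since proved an exponential lower bound with no restriction on the cycles.

For every fixed $L$, we determine the worst case among executions in which all cycles of the visited policies have length at most $L$. It is $\Theta(n^2+m^{L/2})$ iterations with at most $n$ vertices and $m$ edges, where $n\le m\le n^2$. In terms of the input size it is $\widetilde\Theta(I^{\max\{2,L/2\}})$. In particular, the bound for self-loops improves to $\widetilde\Omega(I^2)$ and no further. We also show that the algorithm can take $n^{\Omega(c)}$ iterations on graphs with no cycle longer than a constant $c$, and $2^{\Omega(n)}$ iterations on DMDPs that value iteration solves exactly in two steps from every starting vector.

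## 1 Introduction

**Deterministic Markov Decision Processes.** A DMDP is a directed graph with integer edge weights, along which a controller walks forever. Under the mean-payoff objective, the controller maximizes the long-run average weight. It suffices to fix one outgoing edge per vertex [Puterman, 1994]. Such a policy leads every vertex to a cycle, whose mean weight is the payoff.

**Motivation.** The policy iteration of Howard [1960] is among the fastest methods for this problem in experiments [Dasdan, 2004]. Its progress is naturally described by the cycles of the policies it visits, which we call the *visited cycles*. Short cycles are a natural regime to study. For instance, the optimal cycles of sparse random graphs appear to have logarithmic length [Madani, 2002]. We ask how slow the algorithm can be if all visited cycles are short.

**Previous Work on Howard's Policy Iteration.** Friedmann [2009, 2011] proved exponential lower bounds for games, and Fearnley [2010] did so for stochastic MDPs. Both use a *deceleration lane*, a gadget that delays an important switch by offering a stream of more attractive ones. For DMDPs, Hansen and Zwick [2010] obtained $\Omega(n^2)$ iterations with exponential weights. Hansen [2012] conjectured that the number of edges always bounds the number of iterations.

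**Recent Results on DMDPs.** Asadi, Chatterjee and de Raaij [2025] obtained $\Omega(n^2)$ iterations with $\Theta(n^2)$ edges and weights $O(n^2)$, which is $\widetilde\Omega(I)$ for input size $I$. Their execution visits $\Theta(n)$ self-loops and restarts a deceleration lane after each. Zhong and Ye [2026] then disproved Hansen's conjecture with a $2^{\Omega(n)}$ lower bound. To our knowledge, no bound exceeding $n^2$, or superlinear in $I$, was known for visited cycles of bounded length.

**Our Contributions.** We prove that every execution has at most $n(n-1)+\sum_C|C|$ iterations, where the sum runs over the distinct visited cycles. We then give two constructions that match the resulting bound, up to a constant factor, for every fixed limit $L$ on the length of the visited cycles. Table 1 compares the results.

| | Visited cycles | Edges | Largest weight | Iterations in $n$ | Iterations in $I$ |
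|---|---|---|---|---|---|
| Hansen and Zwick | unrestricted | $O(n^2)$ | $n^{O(n^2)}$ | $\Omega(n^2)$ | $\widetilde\Omega(\sqrt I)$ |
| Zhong and Ye | unrestricted | $O(n)$ | $2^{O(n)}$ | $2^{\Omega(n)}$ | $2^{\Omega(\sqrt I)}$ |
| Asadi et al. | self-loops | $O(n^2)$ | $O(n^2)$ | $\Omega(n^2)$ | $\widetilde\Omega(I)$ |
| This paper | self-loops | $O(n)$ | $O(n^2)$ | $\Theta(n^2)$ | $\widetilde\Theta(I^2)$ |
| This paper | length $\le L$, fixed $L\ge2$ | $O(n^2)$ | $O(n^{L+2})$ | $\Theta(n^L)$ | $\widetilde\Theta(I^{L/2})$ for $L\ge4$ |

*Table 1: Lower bounds for Howard's algorithm. Entries with $\Theta$ are optimal under the stated restriction on the visited cycles.*

**Significance.** First, the results locate the limit of the approach of Asadi et al. With self-loops, or with any edge-disjoint visited cycles, their bound is optimal in $n$, and in $I$ it can be squared but not improved beyond that. Second, Hansen's conjecture fails even for self-loops, and triangles already allow $\Omega(n^3)$ iterations. Third, the exponent must grow with the cycle length even when the graph itself has no long cycles. Finally, Howard's algorithm can be exponentially slow on instances that value iteration solves in two steps.

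**Technical Novelty.** It is known that the algorithm stops or creates a new cycle within $n$ iterations; see Madani [2002] and Scherrer [2016]. This charges $n$ iterations to each cycle. We show that, apart from $n(n-1)$ iterations in total, each cycle can be charged only its own length.

Our first construction follows the plan of Asadi et al., with self-loops and a lane that is reset. The new point is that two alternating vertices relay the lane to all the self-loops, so $O(n)$ edges suffice. Sparse lower-bound games were considered earlier by Friedmann [2011].

By our upper bound, going beyond $n^2$ with short cycles requires a new cycle every $O(1)$ iterations on average. Our second construction creates one in *every* iteration of a long initial stretch. Storing a counter in the choice of a cycle, and passing it between copies of a gadget, is an idea of Zhong and Ye. In their discounted construction, the cycle length grows with the number of bits. Here each cycle vertex carries a whole digit in a large base, and the arrival of new cycles is the clock of a separate circuit that does the counting.

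## 2 Preliminaries

We follow the conventions of Asadi et al., with small changes to the size and the iteration count.

**Deterministic Markov Decision Processes.** A DMDP $P=(V,E,w)$ has $n$ ordered vertices, $m$ edges $E\subseteq V\times V$, and weights $w:E\to\mathbb Z$. Every vertex has an outgoing edge. The largest absolute weight is $W$, and the size is $n+m+\sum_e\lceil\log_2(1+|w(e)|)\rceil$. Cycles are simple. A cycle $C$ has length $|C|$, weight $w(C)$ and mean $w(C)/|C|$. Its *head* is its least vertex.

**Policies, Values and Potentials.** A policy $\sigma$ chooses a successor $\sigma(v)$ for each vertex $v$. We say that $v$ *points to* $\sigma(v)$ and write $v\to\sigma(v)$. Following $\sigma$ from $v$ leads to a cycle, whose mean is the value $\mathrm{val}^\sigma(v)$. The potential $\mathrm{pot}^\sigma(v)$ is the sum of $w(e)-\mathrm{val}^\sigma(v)$ over the edges of the path from $v$ to the head of that cycle.

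**Bellman Operator.** The appraisal of an edge $(v,u)$ is
$$\mathcal A^\sigma(v,u)=\big(\mathrm{val}^\sigma(u),\ w(v,u)-\mathrm{val}^\sigma(u)+\mathrm{pot}^\sigma(u)\big),$$
and $\mathcal A_2^\sigma$ denotes its second entry. Pairs are ordered lexicographically. For every vertex $v$, including a head,
$$\Phi^\sigma(v):=(\mathrm{val}^\sigma(v),\mathrm{pot}^\sigma(v))=\mathcal A^\sigma(v,\sigma(v)).$$
The policy $\mathcal B(\sigma)$ takes an edge of maximum appraisal at every vertex. It keeps the current edge if possible, and otherwise prefers the least successor.

**Howard's Policy Iteration.** An *execution* is a sequence $\sigma_0,\dots,\sigma_T$ with arbitrary $\sigma_0$, with $\sigma_{t+1}=\mathcal B(\sigma_t)\ne\sigma_t$ for $t<T$, and with $\mathcal B(\sigma_T)=\sigma_T$. It has $T$ iterations. A cycle is *visited* if it is a cycle of some $\sigma_t$. The execution is *$L$-short* if all visited cycles have length at most $L$. The graph itself may have longer cycles.

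## 3 Overview of Results

**Theorem 3.1 (Main Result).** *Fix $L\ge1$, and let $n\le m\le n^2$. Over DMDPs with at most $n$ vertices and at most $m$ edges, the maximum number of iterations of an $L$-short execution is*
$$\Theta\big(n^2+m^{L/2}\big).$$
*Over DMDPs of size at most $I$, it is $\widetilde\Theta(I^{\max\{2,L/2\}})$. The hidden factors depend on $L$, and the lower bounds use weights polynomial in $n$.*

This follows from three explicit statements, proved in Sections 4, 5 and 6.

**Theorem 3.2 (Upper Bound).** *Every execution satisfies $T\le n(n-1)+\sum_C|C|$, where $C$ ranges over the distinct visited cycles. In particular, $T\le n(n-1)+m$ if these cycles are edge-disjoint, and $T\le n^2+\sum_{k=2}^Lm^{k/2}$ if the execution is $L$-short.*

**Theorem 3.3 (Self-Loops).** *For every $k\ge2$, some DMDP with $5k+8$ vertices, $21k+17$ edges and $W=36k(k+1)$ has a $1$-short execution with at least $2k^2+6k-8$ iterations.*

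For $k=9$, this gives 53 vertices, 206 edges and at least 208 iterations.

**Theorem 3.4 (Cycles of Length $L$).** *Let $L\ge2$, let $q_1,\dots,q_L$ be positive integers, and put $M=q_1\cdots q_L$. Some DMDP with $n=12\sum_iq_i+3L+6$ vertices and $W=O(n^2LM)$ has an $L$-short execution with at least $4M$ iterations.*

## 4 Upper Bound

We start with the standard improvement property, in the form that we need.

**Lemma 4.1.** *Let $\sigma'=\mathcal B(\sigma)$.*

1. *If $C$ is a cycle of $\sigma'$ but not of $\sigma$, then its mean exceeds $\mathrm{val}^\sigma(v)$ for every $v\in C$.*
2. *For every edge $(v,u)$, we have $\Phi^{\sigma'}(v)\ge\mathcal A^\sigma(v,u)$. In particular, values never decrease.*

*Proof.* By the definition of $\mathcal B$,
$$\mathcal A^\sigma(v,\sigma'(v))\ge\Phi^\sigma(v),\quad\text{with equality only if }\sigma'(v)=\sigma(v).\tag{1}$$
Thus $\mathrm{val}^\sigma$ does not decrease along the edges of $\sigma'$, and it equals a constant $\lambda$ on any cycle $C$ of $\sigma'$. Summing the second entries of (1) around $C$ gives $w(C)\ge\lambda|C|$, with equality only if $C$ is a cycle of $\sigma$. This proves Item 1.

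For Item 2, we may assume $u=\sigma'(v)$. Follow $\sigma'$ from $u$ to the head $h$ of its cycle $C$. Then $\mathrm{val}^{\sigma'}(v)\ge\mathrm{val}^\sigma(h)\ge\mathrm{val}^\sigma(u)$, and we are done unless both are equalities. In that case $C$ is a cycle of $\sigma$, so $\mathrm{pot}^\sigma(h)=0$, and $\mathrm{val}^\sigma$ is constant on the path from $u$ to $h$. Summing (1) along this path gives $\mathrm{pot}^{\sigma'}(u)\ge\mathrm{pot}^\sigma(u)$. Hence $\Phi^{\sigma'}(v)=\mathcal A^{\sigma'}(v,u)\ge\mathcal A^\sigma(v,u)$. ∎

Fix an execution. Let $\rho$ be a walk with $k$ edges from $v$ to $u$, let $t+k\le T$, and put $\lambda=\mathrm{val}^{\sigma_t}(u)$. Item 2 and induction on $k$ give
$$\Phi^{\sigma_{t+k}}(v)\ge\big(\lambda,\ w(\rho)-k\lambda+\mathrm{pot}^{\sigma_t}(u)\big).\tag{2}$$

By Lemma 4.1, a cycle that disappears cannot return, since its mean would have to exceed itself. So the times at which a visited cycle $C$ is present form an interval. Let $\ell(C)$ be the number of these times.

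**Lemma 4.2.**

1. *If distinct visited cycles $C$ and $C'$ share a vertex and $C$ appears first, then $\ell(C)\le|C'|$.*
2. *If $n\le t\le T$ and every cycle of $\sigma_t$ is a cycle of $\sigma_{t-n}$, then $t=T$.*

*Proof of Item 1.* Let $v$ be a common vertex and $k=|C'|$. The two cycles cannot belong to the same policy, so $C'$ has the larger mean by Lemma 4.1. If $\ell(C)>k$, then $C$ belongs to both $\sigma_t$ and $\sigma_{t+k}$ for some $t$, and so $\Phi^{\sigma_{t+k}}(v)=\Phi^{\sigma_t}(v)$. But (2), applied to the walk from $v$ around $C'$, gives $\Phi^{\sigma_{t+k}}(v)>\Phi^{\sigma_t}(v)$, a contradiction.

*Proof of Item 2.* Take any edge $(v,u)$, and continue along $\sigma_t$ from $u$ to the head of its cycle $C$. This walk has $k\le n$ edges, and $C$ is present at time $t-k$. Hence (2), started at time $t-k$, gives $\Phi^{\sigma_t}(v)\ge\mathcal A^{\sigma_t}(v,u)$. So no vertex switches. ∎

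*Proof of Theorem 3.2.* Every time $t<T$ is among the first $n$ times at which some visited cycle is present. This is trivial for $t<n$, and otherwise follows from Lemma 4.2(2). Therefore
$$T\le\sum_C\min\{\ell(C),n\}\le\sum_C|C|+\sum_{k=1}^{n-1}\#\{C:\ |C|\le k<\ell(C)\}.$$
By Lemma 4.2(1), the cycles counted for a given $k$ are vertex-disjoint, so there are at most $n$ of them. This proves the first bound, and the edge-disjoint case follows.

Self-loops contribute at most $n$ to $\sum_C|C|$. For $k\ge2$, the cycles of length $k$ contribute at most $\operatorname{tr}A^k$, where $A$ is the adjacency matrix. By Schur's inequality, its eigenvalues satisfy $\sum_i|\theta_i|^2\le\sum_{u,v}A_{uv}^2=m$. Hence $\operatorname{tr}A^k\le\sum_i|\theta_i|^k\le m^{k/2}$. ∎

## 5 Improved Lower Bound with Self-Loops

### 5.1 DMDP Construction

Let $k\ge2$, $K=3k$ and $Q=(4k+4)K$. The DMDP $S_k$ has *loop vertices* $a_1,\dots,a_k$, a *lane* $b_0,\dots,b_{4k+3}$, *clocks* $c_0,c_1$ and *hubs* $z_0,z_1$. Indices of clocks and hubs are read modulo 2.

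| Edges | Weight | Range |
|---|---|---|
| $(a_j,a_j)$ | $j$ | $1\le j\le k$ |
| $(a_j,c_0),\ (a_j,c_1)$ | $0$ | $1\le j\le k$ |
| $(a_j,b_{4j})$ | $4jK$ | $1\le j\le k$ |
| $(c_x,b_x)$ | $xK$ | $0\le x\le4k+3$ |
| $(b_0,z_0),\ (b_0,z_1)$ | $Q$ | |
| $(b_x,z_0),\ (b_x,z_1),\ (b_x,b_{x-1})$ | $0$ | $1\le x\le4k+3$ |
| $(z_j,a_j)$ | $-3Q$ | $1\le j\le k$ |
| $(z_0,z_1),\ (z_1,z_0)$ | $0$ | |

There are $5k+8$ vertices and $21k+17$ edges, and $W=3Q$.

### 5.2 Policies

Let $1\le i<k$ and $0\le p\le4i+7$, or let $(i,p)=(k,0)$. A policy has *type $(i,p)$* if the following hold.

1. $a_i\to a_i$ and $z_i\to a_i$. Also $z_{i+1}\to z_i$, except that $z_{i+1}\to a_{i+1}$ if $p=4i+7$.
2. $b_x\to b_{x-1}$ for $1\le x\le p$. All other lane vertices point to $z_i$.
3. If $p=0$, then $c_0\to b_{4i+2}$ and $c_1\to b_{4i+3}$. If $p=1$, then $c_0\to b_0$ and $c_1\to b_{4k+3}$. If $p\ge2$, then $c_{p-1}\to b_{p-1}$ and $c_p\to b_{p-2}$.
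4. For $j>i$, we have $a_j\to c_p$, with three exceptions: $a_j\to b_{4j}$ if $p=1$; $a_{i+1}\to b_{4i+4}$ if $p=4i+5$; and $a_{i+1}\to a_{i+1}$ if $p\ge4i+6$.
5. If $p\ge1$, then no $a_j$ with $j<i$ uses its self-loop.

### 5.3 Howard's Algorithm on $S_k$

**Intuition.** The bonus $Q$ moves up the lane by one vertex per iteration, so the two clocks keep overtaking each other. The vertices with better self-loops chase the leading clock instead of closing their loops. When the bonus reaches $b_{4i+4}$, the vertex $a_{i+1}$ takes a shortcut and gets ahead of the clocks for one iteration. It then closes its loop. The new value arrives through the other hub, which resets the lane.

**Formal Argument.**

**Lemma 5.1.** *Let $\sigma$ have type $(i,p)$ with $i<k$. However ties are broken, $\mathcal B(\sigma)$ has type $(i,p+1)$ if $p<4i+7$, and type $(i+1,0)$ if $p=4i+7$.*

*Proof.* All vertices have value $i$, with these exceptions:

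- a vertex $a_j$ with $j<i$ that uses its loop has a smaller value;
- $a_{i+1}$ has value $i+1$ if $p\ge4i+6$;
- $z_{i+1}$ has value $i+1$ if $p=4i+7$.

Shift the potentials of the vertices of value $i$ by a common constant so that $z_i$ has potential $2i$. The *score* of an edge into such a vertex is the correspondingly shifted $\mathcal A_2^\sigma$.

Call $b_x$ *lit* if $x\le p$. Its potential is $Q-(x-1)i$ if it is lit, and $i$ otherwise. Put $D=K-i>k$. An edge from a clock or a loop vertex to $b_x$ has score
$$\beta(x)=\begin{cases}Q+xD&\text{if }x\le p,\\ xK&\text{if }x>p.\end{cases}$$
The vertex $a_i$ has potential $3Q+3i$. Every other vertex of value $i$ has potential below $2Q$.

*Hubs.* An edge from a hub to a loop vertex $a_j\ne a_i$ of value $i$ has negative score. For $p<4i+7$, the edges $(z_i,a_i)$ and $(z_i,z_{i+1})$ score $2i$ and $0$, so $z_i$ keeps $a_i$. The edge $(z_{i+1},z_i)$ scores $i$, so $z_{i+1}$ keeps it for $p<4i+6$. In the remaining cases the higher value decides: $z_{i+1}$ takes $a_{i+1}$ for $p\ge4i+6$, and $z_i$ takes $z_{i+1}$ for $p=4i+7$.

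*Lane.* If $p=4i+7$, all lane vertices take $z_{i+1}$ because of its value. Otherwise they all prefer $z_i$ to $z_{i+1}$. For $x\ge1$, the edge $(b_x,z_i)$ scores $i$. The edge $(b_x,b_{x-1})$ scores $Q-(x-1)i>i$ if $b_{x-1}$ is lit, and $0$ if not. So $b_x$ takes $b_{x-1}$ exactly when $x\le p+1$.

*Clocks.* By the formula for $\beta$, each clock takes its lit successor of largest index. The only clock without a lit successor is $c_1$ at $p=0$, and it takes $b_{4k+3}$.

*Vertices $a_j$ with $j\le i$.* The loop of $a_i$ scores more than $3Q$ and its other edges score less than $2Q$, so it keeps the loop. For $j<i$, the loop either leads to a smaller value or scores $i-j$ less than the current edge. So it is not chosen.

*Vertices $a_j$ with $j>i$.* If $a_j$ has value $i$, its loop scores $j-i<k$ more than its current edge.

- For $p=0$, the current edge scores $(4i+2)K-i$ and the other clock edge scores $(4i+3)K-i$. The edge to $b_{4j}$ scores $4jK\ge(4i+4)K$ and wins.
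- For $p=1$, the current edge scores $4jK\le Q-4K$ and the edge to $c_1$ scores $Q-K-i$. The edge to $c_0=c_2$ scores $Q-i$ and wins.
- For $2\le p<4j$, the current edge scores $Q+(p-2)D-i$ and the edge to $b_{4j}$ scores at most $Q-4K$. The edge to $c_{p+1}$ scores $D>k$ more than the current edge and wins.
- It remains to treat $j=i+1$ and $p\ge4i+4$. For $p=4i+4$, the edge to $b_p$ scores $Q+pD$ and wins. For $p=4i+5$, the current edge scores $Q+(p-1)D$, both clock edges score less, and the loop scores one more. So the loop wins. For $p\ge4i+6$, the loop is kept because of its value.

These choices form a policy of the stated type. ∎

*Proof of Theorem 3.3.* Start from the policy of type $(1,0)$. By Lemma 5.1, the algorithm reaches type $(k,0)$ after
$$\sum_{i=1}^{k-1}(4i+8)=2k^2+6k-8$$
iterations, each of which changes the choices in the lane.

Every cycle of $S_k$ other than a self-loop passes through a hub. Cut such a cycle at its hubs. Each piece is either an edge of weight 0, or an edge of weight $-3Q$ followed by edges of total weight below $2Q$. So the cycle has mean at most 0. All initial values equal 1 and values never decrease, so the whole execution visits only self-loops. ∎

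## 6 Lower Bound with Cycles of Length $L$

### 6.1 DMDP Construction

Let $\mathbf q=(q_1,\dots,q_L)$ with $L\ge2$. Put $\bar q=\max_iq_i$, $M_i=q_1\cdots q_{i-1}$ and $M=q_1\cdots q_L$. The digits of an integer $N\ge0$ are $d_i(N)=\lfloor N/M_i\rfloor\bmod q_i$. The carry $\kappa_i(N)$ is 1 if $d_h(N)=q_h-1$ for all $h<i$, and 0 otherwise. Thus
$$d_i(N+1)=(d_i(N)+\kappa_i(N))\bmod q_i.$$

The DMDP $P_{\mathbf q}$ has the following vertices, for $1\le i\le L$ and $0\le j<q_i$:

- a *hub* $s$, an *exit* $f$, and four *ports* $z_r$, indexed modulo 4;
- vertices $v^r_{i,j}$ for $r\in\{3,4,5,6\}$, which form *layer* $i$ of *ring* $r$;
- *gates* $x^k_{i,j}$ of *stage* $k$ for $0\le k\le5$, and gates $g_i$ of stage 1;
- *selectors* $y_{i,j,e}$ for $e\in\{0,1\}$, and *meters* $\mu_i^+,\mu_i^-$.

Hence $n=12\sum_iq_i+3L+6$. Put
$$H=L+4\bar q,\qquad \tau=4M+2,\qquad K=2nL\tau+1.$$

Each edge has an integer *height*, and its weight is $K$ times its height. The only exception is a *ring edge* leaving $v^r_{i,j}$, which has height 0 and weight $4LjM_i+r\in[0,L\tau]$. Below, indices range over all existing vertices, and layer $L+1$ means layer 1.

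| Edges | Height |
|---|---|
| $(s,s)$ | $3H$ |
| $(u,s)$ and $(s,u)$ for all $u\ne s$ | $H$ |
| ring edges $(v^r_{i,j},v^r_{i+1,j'})$ | $0$ |
| $(v^r_{i,j},f)$ | $i$ |
| $(z_r,v^r_{1,j})$ | $0$ |
| $(g,z_k)$ for every gate $g$ of stage $k$ | $-1$ |
| $(\mu_i^\pm,y_{i,j,e})$ | $2\bar q\pm2\big((j+e)\bmod q_i\big)$ |
| $(x^0_{i,j},\mu_i^\pm)$ | $L-2-2\bar q\mp2j$ |

The remaining edges are *alarm edges*, all of height $-H$:

- $(v^r_{i,j},x^k_{i,j'})$ for $r-3\le k\le r-1$ and $j'\ne j$;
- $(x^k_{i,j},x^{k-1}_{i,j'})$ for $1\le k\le5$ and $j'\ne j$;
- $(y_{i,j,e},x^1_{i,j'})$ for $j'\ne j$, and $(y_{i,j,0},g_i)$;
- $(g_i,x^0_{h,j'})$ and $(y_{i,j,1},x^1_{h,j'})$ for $h<i$ and $j'\ne q_h-1$.

Apart from the loop at $s$, all heights lie in $[-H,H]$. So $W=3HK=O(n^2LM)$.

### 6.2 Policies

All congruences below are modulo 4. Write a time $t\ge3$ as $t=4N+r$ with $r\in\{3,4,5,6\}$. Let $R_t$ be ring $r$, and let $C_t$ be its cycle through the vertices $v^r_{i,d_i(N)}$. The mean of $C_t$ is $4(N\bmod M)+r$. Therefore
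$$C_t\text{ has mean }t\text{ for }3\le t\le\tau,\qquad C_{\tau+1},C_{\tau+2},C_{\tau+3}\text{ have means }3,4,5.\tag{3}$$
The port $z_t$ and each vertex of $R_t$ have exactly one successor on $C_t$. Such a vertex *follows* $C_t$ if it points to that successor. The *last* vertex of $C_t$ is the one in layer $L$.

Define the set of gates
$$F_t=\{x^k_{i,d_i(N)}:\ 4N+k=t\}\ \cup\ \{g_i:\ 4N+1=t,\ \kappa_i(N)=1\}.$$
All gates in $F_t$ have stage $\equiv t$. A vertex is *alarmed at time $t$* if it has an alarm edge into $F_t$. From the list of alarm edges, for $t\ge3$ these vertices are exactly:

- **(A1)** the vertices of $R_{t'}$ outside $C_{t'}$, for $t'\in\{t+1,t+2,t+3\}$;
- **(A2)** the gates outside $F_{t+1}$ whose stage is positive and $\equiv t+1$;
- **(A3)** if $t=4N+1$, the selectors $y_{i,j,e}$ with $(j,e)\ne(d_i(N),\kappa_i(N))$.

For $4\le t\le\tau+1$, a policy has *type $t$* if the following hold.

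- **(P1)** Every vertex alarmed at time $t-1$ points into $F_{t-1}$.
- **(P2)** The port $z_{t-1}$ and all vertices of $R_{t-1}$ follow $C_{t-1}$.
- **(P3)** The port $z_t$ and the vertices of $C_t$ follow $C_t$. If $t=\tau+1$, the last vertex points to $f$ instead.
- **(P4)** The port $z_{t+1}$ and the vertices of $C_{t+1}$ follow $C_{t+1}$, except that the last vertex points to $f$.
- **(P5)** The vertices of $C_{t+2}$ point to $f$, and $z_{t+2}\to s$.
- **(P6)** The gates in $F_t$ point to $z_t$. All gates of stage $\equiv t-1$ point to $z_{t-1}$.
- **(P7)** Every meter points to a selector. If $t=4N+3$, then $\mu_i^\pm\to y_{i,d_i(N),\kappa_i(N)}$.
- **(P8)** The hub points to $z_{t-1}$ or to a vertex of $C_{t-1}$.
- **(P9)** Every remaining vertex points to $s$, except that a gate of stage 0 may point to a meter.

The conditions concern disjoint sets of vertices, so policies of every type exist.

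### 6.3 Howard's Algorithm on $P_{\mathbf q}$

**Intuition.** At time $t$, the gates in $F_t$ lead to the newest cycle. Appraisals compare values first, so every alarmed vertex takes an alarm edge despite its low weight. This has two effects. A gate of positive stage joins the next cycle only if none of its inputs led to the current one, so it computes a NOR. Also, all but $L$ vertices of a ring are kept busy for three iterations. Meanwhile these $L$ vertices point to $f$, link up into a path, and close it. The four rings take turns, so one cycle is closed per iteration. The selectors and meters increment the counter.

**Formal Argument.** Let $\sigma$ have type $t$. If $t\le\tau$, then the vertices of
$$U=C_t\cup\{z_t\}\cup F_t$$
have value $t$, and all other vertices lead to $C_{t-1}$ and have value $t-1$. If $t=\tau+1$, then all vertices lead to $C_{t-1}$.

For a vertex leading to $C_{t-1}$, define its *rank* as the total height of its path to the head of $C_{t-1}$, minus $2H$. The *score* of an edge into such a vertex is the height of the edge plus that rank. The quantity $\mathcal A_2^\sigma$ is a sum over at most $n$ edges, and each term differs from $K$ times the height by at most $L\tau$. Since $K>2nL\tau$, **a larger score implies a larger appraisal**.

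The ranks follow from (P1)–(P9).

| Vertices | Rank |
|---|---|
| *low* vertices: those in (P1) and (P2), and gates of stage $\equiv t-1$ | at most $-2H$ |
| the hub $s$ | $-H$ |
| vertices pointing to $s$, including $f$ and $z_{t+2}$ | $0$ |
| the vertex of $C_{t+2}$ in layer $i$ | $i$ |
| $z_{t+1}$ and the vertices of $C_{t+1}$ | $L$ |
| meters | at most $4\bar q-2$ |
| gates pointing to a meter | at most $L+4\bar q-6$ |
| $C_t\cup\{z_t\}\cup F_t$, only when $t=\tau+1$ | $L$ or $L-1$ |

All ranks are below $H$. Consequently:

**(∗)** Every vertex other than $s$ has an edge of score 0, namely its edge to $s$. Edges into low vertices have negative score, and so do alarm edges into vertices of value $t-1$.

**Lemma 6.1.** *The following hold however ties are broken.*

1. *If $\sigma$ has type $t\le\tau$, then $\mathcal B(\sigma)$ has type $t+1$.*
2. *If $\sigma$ has type $\tau+1$, then the only cycle of $\mathcal B(\sigma)$ is the loop at $s$.*

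*Proof of Item 1.* We verify (P1)–(P9) for $t+1$. A vertex with an edge into $U$ must choose such an edge. These vertices form four disjoint groups.

- The vertices alarmed at time $t$ have no successor in $U$ outside $F_t$. This gives (P1).
- The port $z_t$ and each vertex of $R_t$ have a single successor in $U$, which lies on $C_t$. This gives (P2).
- A gate of stage $\equiv t$ has $z_t$ as its only successor in $U$. This gives the second part of (P6).
- The hub has edges of equal height to all of $U$. The paths to the head of $C_t$ have height $-1$ from $F_t$, and height 0 from the rest of $U$. The error estimate above applies to these paths too, which gives (P8).

Every other vertex sees only successors of value $t-1$. By (∗), we can ignore its alarm edges and its edges into low vertices.

*The cycle $C_{t+3}$ and its port.* They belong to the ring $R_{t-1}$, whose vertices are all low. So the vertex in layer $i$ takes $f$, with score $i>0$, and $z_{t+3}$ takes $s$. This gives (P5).

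*The cycle $C_{t+2}$ and its port.* The rest of this ring is low by (A1) and (P1). For $i<L$, the vertex in layer $i$ scores $i+1$ by following the cycle and $i$ by taking $f$. The last vertex scores 1 by following the cycle and $L\ge2$ by taking $f$. The port scores $1>0$ by following the cycle. This gives (P4).

*The cycle $C_{t+1}$ and its port.* Again the rest of the ring is low. Following the cycle scores $L$, which is the unique best score for the port and for the layers $i<L$. For the last vertex $u$, two edges score $L$: the edge to $f$, and the edge to the layer-1 vertex $u'$ of the cycle. Under $\sigma$, the path from $u'$ runs along the cycle to $u$ and then to $f$. Hence, exactly,
$$\mathcal A_2^\sigma(u,u')-\mathcal A_2^\sigma(u,f)=w(C_{t+1})-L(t-1).$$
By (3), this is $2L>0$ for $t<\tau$, and $L(4-\tau)<0$ for $t=\tau$. This gives (P3).

*Gates of stage $\equiv t+1$.* The edge to $z_{t+1}$ scores $L-1>0$. By (A2), the unalarmed gates of positive stage are those in $F_{t+1}$, and they take this edge. Stage 0 occurs only for $t=4N+3$. Then no selector was alarmed at time $t-1$, so all selectors have rank 0. By (P7), the meter $\mu_i^\pm$ has rank $2\bar q\pm2d_i(N+1)$. The two meter edges of $x^0_{i,j}$ therefore score
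$$L-2\pm2\big(d_i(N+1)-j\big).$$
If $j=d_i(N+1)$, that is, if the gate lies in $F_{t+1}$, then both score $L-2$ and the port wins. Otherwise one of them scores at least $L$, and the gate takes a meter. This gives the first part of (P6), and agrees with (P9).

*Meters.* Every selector is low or has rank 0. By (A3), for each $i$ some selector with first index $i$ has rank 0. Edges from meters to selectors have height at least 2, so every meter takes a selector of rank 0. If $t=4N+2$, the only one available to $\mu_i^\pm$ is $y_{i,d_i(N),\kappa_i(N)}$. This gives (P7).

*Remaining vertices.* For a gate of stage $\equiv t+2$ or $\equiv t+3$, the port has rank at most 0, so the port edge has negative score. The gate takes $s$, or possibly a meter if its stage is 0. The exit and the unalarmed selectors take $s$. This gives (P9).

*Proof of Item 2.* Now all vertices have the same value. The loop at $s$ scores $2H$ and every other edge of $s$ scores less, so $s$ takes its loop. By (∗), no other vertex takes an alarm edge or an edge into a low vertex.

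After deleting $s$ and the alarm edges, every remaining cycle of the graph lies inside a ring. The ring vertices that are not low are those of $C_{\tau+1}$, $C_{\tau+2}$ and $C_{\tau+3}$, which lie in different rings. So any other cycle of $\mathcal B(\sigma)$ would be one of these three. By (3), their means are below the current value $\tau\ge6$, so Lemma 4.1 excludes them. ∎

*Proof of Theorem 3.4.* Start from a policy of type 4. By Lemma 6.1, the execution passes through the types $4,\dots,\tau+1$ and then closes the loop at $s$. This takes $\tau-2=4M$ iterations, and the cycles visited before the loop are $C_3,\dots,C_\tau$, all of length $L$. After that, every vertex has value $3HK$. The loop is the unique heaviest edge, so no other cycle can appear. ∎

*Proof of Theorem 3.1.* The upper bounds follow from Theorem 3.2, since a DMDP of size $I$ has at most $I$ vertices and edges.

For the lower bounds, let $n$ be large. With $k=\lfloor(n-17)/21\rfloor$, the DMDP $S_k$ has at most $n$ vertices and at most $n\le m$ edges. It gives $\Omega(n^2)$ iterations, which settles $L=1$. For $L\ge2$, also take $P_{\mathbf q}$ with all $q_i$ equal to
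$$q=\big\lfloor(\sqrt m-3L-6)/(12L)\big\rfloor.$$
It has at most $\sqrt m\le n$ vertices, and hence at most $m$ edges. It gives $4q^L=\Omega(m^{L/2})$ iterations.

The two DMDPs have sizes $O(k\log k)$ and $O(q^2\log q)$. Choosing $k$ and $q$ in terms of $I$ instead gives $\Omega((I/\log I)^2)$ and $\Omega((I/\log I)^{L/2})$ iterations. ∎

## 7 Extensions

**Graphs without Long Cycles.** Theorem 3.1 restricts only the visited cycles. If the graph itself has no cycle longer than $c\ge2$, then Theorem 3.2 gives $O(n^c)$ iterations from every initial policy. The linear growth of this exponent is necessary.

**Theorem 7.1.** *For every fixed integer $c\ge66$, there are DMDPs with arbitrarily large $n$ and no cycle longer than $c$ that have an execution with $\Omega(n^{c/18-4})$ iterations. In particular, no bound of the form $g(c)\,n^{O(1)}$ holds.*

*Proof.* Let $L=\lfloor(c-30)/18\rfloor\ge2$ and $\mathbf q=(1,q,\dots,q)$. Theorem 3.4 gives $4q^{L-1}=\Omega(n^{L-1})$ iterations, and $L-1\ge c/18-4$.

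Let $Z$ consist of the hub, the four ports and the $2L$ meters. Consider a simple path that avoids $Z$. It cannot enter a ring from outside. The first layer of each ring is a single vertex, so the path has at most $2L-1$ ring vertices. Stages decrease along edges between gates, so at most six vertices follow. Thus the path has at most $2L+5$ vertices, and at most 3 if it starts at a selector.

A cycle that avoids $Z$ therefore has length at most $2L+5$. Cut any other cycle at its vertices in $Z$. A meter is followed by $s$ or by a selector, so the length is at most
$$(2L+5)+3\cdot2L+5(2L+5)=18L+30\le c.\qquad∎$$

**Comparison with Value Iteration.** Value iteration repeatedly applies the map $(\mathcal Tx)(u)=\max_{(u,v)\in E}\big(w(u,v)+x(v)\big)$. With discounting, the values of policy iteration dominate the corresponding value iterates [Puterman, 1994]. Asadi et al. appeal to a comparison of the two iteration counts for mean-payoff objectives when deriving a pseudo-polynomial upper bound.

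We do not dispute that bound, but the comparison fails on individual instances. Value iteration finds an optimal cycle in $O(n^2)$ steps [Madani, 2002], so the result of Zhong and Ye already implies a gap. In our examples, two steps give the complete solution.

**Theorem 7.2.** *For every $L\ge2$, some DMDP with $n=39L+6$ vertices has both of the following properties.*

1. *Howard's algorithm has an execution with at least $4\cdot3^L$ iterations.*
2. *There are a vector $\alpha$ and a number $\lambda$ with $\mathcal T\alpha=\alpha+\lambda\mathbf 1$ such that $\mathcal T^2x-\alpha$ is constant for every $x\in\mathbb R^V$. The greedy policy for $\mathcal T^2x$ is unique and optimal.*

*Proof.* Take $P_{\mathbf q}$ with $\mathbf q=(3,\dots,3)$. Item 1 is Theorem 3.4. Put $\alpha(u)=w(u,s)=w(s,u)$. For every $u$, the edge $(u,s)$ is a heaviest edge leaving $u$, and $(s,u)$ is a heaviest edge entering $u$. So between any two vertices, a heaviest two-edge walk passes through $s$. Hence
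$$(\mathcal T^2x)(u)=\alpha(u)+\max_v\big(\alpha(v)+x(v)\big).$$
Moreover, $w(u,v)+\alpha(v)$ is maximized only by $v=s$, where it equals $\alpha(u)+3HK$. Thus $\lambda=3HK$, and the greedy policy sends every vertex to the heaviest edge, the loop at $s$. ∎

**Policy Initialization.** Our executions start from prescribed policies. After a change of weights, the lower bounds also hold when every vertex starts with a heaviest outgoing edge. The cost is one iteration and a factor $O(n)$ in $W$.

We use potential-based shaping [Ng, Harada and Russell, 1999]. Let $\sigma_0$ be the prescribed policy, and set
$$w'(u,v)=w(u,v)+\varphi(v)-\varphi(u),\qquad\varphi=(4nW+1)\,\mathrm{val}^{\sigma_0}+\mathrm{pot}^{\sigma_0}.$$
The values of $\sigma_0$ are integers between 1 and 4, so $\varphi$ is integral and $O(nW)$. Since $|w(u,v)+\mathrm{pot}^{\sigma_0}(v)|<2nW$, the $w'$-heaviest edges at a vertex are exactly its edges of maximum appraisal under $\sigma_0$ and $w$. By Lemma 5.1 or 6.1, a policy made of such edges has the type that follows that of $\sigma_0$.

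Shaping preserves cycle means. It adds $\varphi(h)-\varphi(u)$ to $\mathcal A_2^\sigma(u,v)$, where $h$ is the head reached from $v$. In every policy of our executions, distinct cycles have distinct means, so successors of equal value have the same head. All later comparisons are therefore unchanged. Theorem 7.2(2) also persists, with $\alpha-\varphi$ in place of $\alpha$.

## 8 Conclusion and Future Work

For mean-payoff DMDPs, Howard's algorithm takes $\Theta(n^2+m^{L/2})$ iterations in the worst case when the visited cycles have length at most a fixed $L$. Delaying cycles with a lane can add only $O(n^2)$ iterations. Anything beyond that comes from the number of visited cycles, which can be of the largest possible order, $m^{L/2}$.

Two questions remain open here. For graphs with no cycle longer than $c$, we only place the exponent between $c/18-4$ and $c$. Also, our upper bound relies on the lexicographic comparison of values and potentials, and we do not know whether it holds for discounted-sum objectives.
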